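# Freezing the Adversary: Elementary Guarantees for Fast Variability Approximation via Direct Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Lam and Lakhnichi proposed replacing ϕ-divergence distributionally robust optimization (DRO) with one explicit perturbation of the empirical optimizer. They stated that the resulting error is of the order of the radius, both in worst-case value and in distance to the DRO solution. We give short, complete proofs of both guarantees. The first follows from the Fenchel–Young inequality and completing a square. For the second, we fix the worst-case distribution at the perturbed point and bound a single gradient. No implicit function theorem, minimax theorem or empirical process theory is needed, and the Rademacher term of the original bound disappears. We add a few conditions that the original statements omit, and show by example that they cannot be dropped.

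## 1 Introduction

Divergence-based DRO guards a stochastic program against errors in its input distribution. Given a loss $\ell_x=\ell(x,\zeta)$ and a baseline $P$, it replaces $Z(x)=\mathbb E_P[\ell_x]$ by

$$Z^{\rm DRO}(\rho,x)=\sup\{\mathbb E_Q[\ell_x]:\ Q\ll P,\ D_\phi(Q\|P):=\mathbb E_P[\phi(dQ/dP)]\le\rho\},$$

and computes a minimizer $x^{\rm DRO}(\rho)$ over $\mathcal X\subset\mathbb R^d$. The *fast variability approximation* (FVA) of Lam and Lakhnichi [11] instead minimizes $Z$ and then takes one explicit step.

Two questions determine whether this shortcut is sound: 1) *value:* how much worst-case performance is lost; 2) *location:* how far the data-driven FVA and DRO solutions are from each other. Theorems 1 and 2 of [11] answer $O(\rho)$ to both. The first is motivated there by the mean–standard deviation expansion of the robust objective [5, 9]. For the second, [11] outlines an argument based on the implicit function theorem and empirical processes. Related expansions of the solution appear in [1, 3, 5, 6, 10, 12]. Table 1 lists the closest ones.

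**Table 1: Approaches to expanding the ϕ-divergence DRO solution**

| Work | Principle | Conclusion |
|---|---|---|
| Gotoh, Kim and Lim [6] | Differentiate the primal-dual solution (penalty form) | Asymptotic expansion |
| Blanchet and Shapiro [3] | Uniform gradient expansion, delta method | Limit law |
| Lam [10]; Lam and Wang [12] | Large-sample linearization | $o_p$ remainder |
| Lam and Lakhnichi [11] | Implicit function theorem, Rademacher bounds | Finite-sample $O(\rho)$, proof outlined |
| This work | One gradient under a frozen distribution | Finite-sample $O(\rho)$, explicit constants |

The difficulty in these analyses is that the DRO solution and its worst-case distribution are both unknown and depend on each other. The FVA solution, however, is given by a formula. This leads to our question: *Can we certify FVA by examining the adversary only at points that we already know?*

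## 2 Worst-Case Performance: Basic Ideas

We use the usual conventions. The function $\phi\ge0$ is closed and convex, is infinite on $(-\infty,0)$, and satisfies $\phi(1)=0$ and $\kappa:=\phi^{*\prime\prime}(0)>0$. Put

$$\varepsilon=\sqrt{2\kappa\rho},\qquad \psi(t)=\phi^*(t)-t.$$

Then $\psi$ is convex and nonnegative, with $\psi(0)=\psi'(0)=0$. The Fenchel–Young inequality reads

$$t(w-1)\le\phi(w)+\psi(t),\quad\text{with equality if } w=1+\psi'(t).\tag{1}$$

Let $x^*$ minimize $Z$, and let $z^*$ be $\ell_{x^*}$ standardized to have mean 0 and variance 1 under $P$. The FVA solution is

$$x^{\rm FVA}(\rho)=x^*-\varepsilon\,(\nabla^2Z(x^*))^{-1}\,\mathbb E_P[z^*\nabla\ell_{x^*}].$$

**Assumption 1 (Conditions for the Value Bound).**

1. *$\mathcal X$ is compact and convex, and $x^*$ is an interior point.*
2. *$\ell(\cdot,\zeta)$ is convex and $L(\zeta)$-Lipschitz, with $\mathbb E_P[L^2]<\infty$.*
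3. *$\nabla\ell_{x^*}$ exists a.s., $0<\mathrm{Var}_P(\ell_{x^*})<\infty$, and $\nabla^2Z(x^*)$ is positive definite.*
4. *$\mathbb E_P[\psi(\tau L)]=O(\tau^2)$ as $\tau\to0$ from either side.*

Interiority and item 4 are not listed in [11], but the result is false without either of them (Appendix A). Item 4 is automatic when $\phi^{*\prime}$ is Lipschitz, as for $\chi^2$. It also holds for every $\phi$ when $L$ is bounded, and for Kullback–Leibler (KL) divergence when $L$ has an exponential moment. We do not need the further smoothness conditions that [11] places on $\nabla\ell$.

**Theorem 1 (Value Guarantee).** *Under Assumption 1, there are $\bar\rho,M>0$ such that, for all $\rho\le\bar\rho$,*

$$Z^{\rm DRO}(\rho,x^{\rm DRO}(\rho))\le Z^{\rm DRO}(\rho,x^{\rm FVA}(\rho))\le Z^{\rm DRO}(\rho,x^{\rm DRO}(\rho))+M\rho.$$

*In particular, the right side bounds $\mathbb E_{\tilde Q}[\ell(x^{\rm FVA}(\rho),\zeta)]$ for every $\tilde Q\ll P$ with $D_\phi(\tilde Q\|P)\le\rho$.*

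These are the two conclusions of [11, Theorem 1]. They hold because $Z^{\rm DRO}-Z$ is $O(\sqrt\rho)$-Lipschitz while $Z$ grows quadratically. Balancing these two effects is a classical device [4, Proposition 4.32]. The proof applies to every point within $O(\sqrt\rho)$ of $x^*$, so the direction of the FVA step matters only in the next theorem.

## 3 Data-Driven Guarantees

Let $P_n$ be the empirical distribution of $n$ i.i.d. observations, with expectation $\mathbb E_n$. Replacing $P$ by $P_n$ gives objectives $Z_n$ and $Z_n^{\rm DRO}$, with minimizers $\hat x=\hat x^{\rm EO}$ and $\hat x^{\rm DRO}(\rho)$. Let $z_x$ be $\ell_x$ standardized under $P_n$. Then

$$\hat x^{\rm FVA}(\rho)=\hat x+h,\qquad h=-\varepsilon H^{-1}\mathbb E_n[z_{\hat x}\nabla\ell_{\hat x}],\qquad H=\nabla^2Z_n(\hat x).\tag{2}$$

The regularity conditions are collected in Assumption 2 of Appendix A. As in [11], $\sigma^*$ bounds the curvature from below, $m_\phi$ bounds $\phi^{*\prime}$ from below, and $M_\phi$ bounds $|\phi^{*\prime\prime}|$ and $|\phi^{*\prime\prime\prime}|$ from above.

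**Theorem 2 (Location Guarantee).** *Let Assumption 2 hold and put $\tilde M=\max\{\kappa,M_\phi/\kappa\}$. There are constants $\mu_1,\tilde\mu$ depending only on the loss and $P$, and a constant $c>0$ independent of $n$ and $\delta$, with the following property. For each $\delta\in(0,1)$ there is $n_0(\delta)$ such that, if $n\ge n_0(\delta)$, then with probability at least $1-\delta$,*

$$\|\hat x^{\rm DRO}(\rho)-\hat x^{\rm EO}\|\le\sqrt\rho\,\frac{\tilde M\mu_1}{m_\phi\sigma^*},\qquad
\|\hat x^{\rm DRO}(\rho)-\hat x^{\rm FVA}(\rho)\|\le\rho\,\frac{\tilde M\tilde\mu}{2m_\phi\sigma^*}\tag{3}$$

*for all $\rho\le\rho_m:=c\,m_\phi^2(\sigma^*)^2/M_\phi^2$. If the loss and its first three derivatives are bounded near $x^*$, one can take $n_0(\delta)=O(\log(2/\delta))$.*

The bounds of [11, Theorem 2] are (3) with a multiple of $2\mathcal R_n(\mathcal F)+\sqrt{\log(4/\delta)/n}$ added to $\mu_1$ and $\tilde\mu$. Here $\mathcal R_n$ is the Rademacher complexity, and $\mathcal F$ consists of Lipschitz functions of the norms of the loss and its derivatives. As printed, $\mathcal F$ contains all constants, so its complexity is infinite and some normalization must be intended. The inequalities (3) imply the original ones under every normalization. Moreover, the added term is the standard deviation bound for uniformly bounded classes [13, Theorem 4.10], and in that setting our moment conditions hold automatically.

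To see the idea, fix a point $x$ and freeze its worst-case distribution $Q_x$. The DRO solution is at least as good as $x$ under $Q_x$, because

$$\mathbb E_{Q_x}[\ell_{\hat x^{\rm DRO}}]\le Z_n^{\rm DRO}(\rho,\hat x^{\rm DRO})\le Z_n^{\rm DRO}(\rho,x)=\mathbb E_{Q_x}[\ell_x].\tag{4}$$

Strong convexity then bounds $\|\hat x^{\rm DRO}-x\|$ by a multiple of $\|\mathbb E_{Q_x}[\nabla\ell_x]\|$. The density of $Q_x$ is $1+\varepsilon z_x+O(\varepsilon^2)$. This gradient is therefore $O(\varepsilon)$ at $\hat x$, and the step (2) cancels its leading term.

## 4 Comparisons with Existing Arguments

Since [11] gives an outline, we compare ingredients. That outline requires an implicit system for the decision and the multipliers, differentiability of the multipliers in the radius, uniform invertibility of a Jacobian, and concentration over a function class. Inequality (4) removes the first three. What remains is to find two scalar multipliers at a fixed decision, which we do by minimizing a function over a square. Uniform concentration is replaced by the law of large numbers for finitely many averages. Unlike [3], we never differentiate the robust objective.

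Several components are standard. Bounding the error of a Newton step by its gradient is used for fixed sample weights in [8, Appendix E.3], and (4) is what lets us do the same for adversarial weights. The function minimized in Lemma 1 below is a reparametrization of the usual dual objective [2], and the sign check on the sides of the square is in the style of the Poincaré–Miranda theorem. A candidate worst-case density is constructed and verified for KL in [9]. Localizing a minimizer by convexity is as in [7].

Appendix A states Assumption 2 and explains the added conditions. Appendix B contains the full proofs.

## A Regularity Assumptions and Their Necessity

**Assumption 2 (Conditions for the Location Bounds).**

1. *$\mathcal X$ is convex and contains a closed ball $B(x^*,R_0)$ with $R_0>0$. Almost surely, $\ell(\cdot,\zeta)$ is convex and $C^3$.*
2. *The envelopes $L_j=\sup_{x\in B(x^*,R_0)}\|\nabla^j\ell_x\|$ satisfy $\mathbb E_P[L_0^3+L_1^3+L_2^{3/2}+L_3]<\infty$.*
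3. *$\mathrm{Var}_P(\ell_{x^*})>0$, and $\mathbb E_P[\nabla^2\ell_{x^*}]\succeq\sigma^*I$ for some $\sigma^*>0$.*
4. *For some $r\in(0,\infty]$, $\phi^*$ is $C^3$ on $\{t\in\mathbb R:|t|\le r\}$, where it satisfies $\phi^{*\prime}\ge m_\phi>0$ and $|\phi^{*\prime\prime}|,|\phi^{*\prime\prime\prime}|\le M_\phi$. Either $r=\infty$, or $L_0\le\Lambda$ a.s. for a constant $\Lambda$.*

Item 4 covers both readings of $m_\phi$ and $M_\phi$ in [11]: bounds on the whole line, or bounds on an interval when the loss is bounded. The second reading admits KL and $\chi^2$.

Integrability of $L_3$ is assumed in [11]. The condition on $L_2$ follows from the others after halving $R_0$, by Landau's interpolation argument. Indeed, on the smaller ball Taylor's formula gives $\|\nabla^2\ell_x\|\le2L_1/\tau+\tau L_3/2$ for $0<\tau\le R_0/2$. Hence $\|\nabla^2\ell_x\|\le4L_1/R_0+2\sqrt{L_1L_3}$, which has a finite moment of order $3/2$ by Hölder's inequality.

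The following examples account for the remaining differences from [11]. They are not used in the proofs.

*Interiority.* Take $\mathcal X=[0,1]$ and $\ell=x+x^2/2+(1-x/2)\zeta$, with $\zeta$ uniform on $\{-1,1\}$. Every objective increases with slope at least $1/2$, so all minimizers equal 0. FVA returns $\varepsilon/2$ times the (sample) standard deviation of $\zeta$. Both errors are then of order $\sqrt\rho$.

*Item 4 of Assumption 1.* Take KL, $\mathcal X=[-1,1]$ and $\ell=x^2/2+x\zeta+\operatorname{sign}\zeta$, where $\zeta$ is Student's $t$ with three degrees of freedom. Then $Z^{\rm DRO}(\rho,0)\le1$ and $x^{\rm FVA}=-\varepsilon\mathbb E_P|\zeta|<0$. For large $N$, mix $P(\cdot\mid\zeta<-N)$ into $P$ with weight $p_N=\rho/\log(1/P(\zeta<-N))$. The mixture is feasible by convexity of KL, and $Np_N\to\infty$. Thus $Z^{\rm DRO}(\rho,x^{\rm FVA})=\infty$.

*Sample size.* If $\zeta$ is uniform on two points, the sample variance vanishes with probability at least $2^{1-n}$, and (2) is then undefined. So $n\ge\log_2(2/\delta)$ is necessary.

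*Third moments.* Take KL, $\mathcal X=[-1,1]$ and $\ell=x^2/2+(2+x)\zeta$. Let $\zeta$ be centered and bounded below, with finite moments exactly of the orders below 3. For large $n$ and small $\rho$,

$$\hat x^{\rm DRO}=-\sup_Q\mathbb E_Q[\zeta],\qquad \hat x^{\rm FVA}=-\mathbb E_n[\zeta]-\sqrt{2\rho v_n},$$

where $v_n$ is the sample variance. With $k_n$ the third central sample moment, [9, Theorem 3.1] applied to $P_n$ gives

$$\sup_Q\mathbb E_Q[\zeta]=\mathbb E_n[\zeta]+\sqrt{2\rho v_n}+\rho\,k_n/(3v_n)+O(\rho^{3/2}).$$

Since $k_n/v_n\to\infty$ a.s., the second bound in (3) fails for any coefficient that stays bounded in $n$. This includes the coefficient in [11] when $\mathcal F$ is built from 1-Lipschitz functions vanishing at 0. For a fixed sample and small $\rho$, only the values of $\phi$ near 1 matter. The example therefore persists if KL is modified away from 1 to allow $r=\infty$.

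*Dependence on $\phi$.* Multiplying $\phi$ and $\rho$ by the same positive number changes none of the solutions. So $\tilde M$, called universal in [11], must be allowed to depend on $\phi$.

## B Derivation of the Guarantees

### B.1 Proof of Theorem 1

Let $D_\phi(Q\|P)\le\rho$ and $|f|\le L$. Integrate (1) with $w=dQ/dP$ and $t=\sqrt\rho f$. Since $\psi$ is convex and nonnegative, item 4 gives a constant $C$ such that, for small $\rho$,

$$\sqrt\rho\,(\mathbb E_Q[f]-\mathbb E_P[f])\le\rho+\mathbb E_P[\psi(\sqrt\rho L)+\psi(-\sqrt\rho L)]\le C\rho.$$

Choosing $f=(\ell_x-\ell_y)/\|x-y\|$ and taking suprema over $Q$ gives

$$Z^{\rm DRO}(\rho,x)\le Z^{\rm DRO}(\rho,y)+Z(x)-Z(y)+C\sqrt\rho\,\|x-y\|.\tag{5}$$

Since $\nabla Z(x^*)=0$ and $\nabla^2Z(x^*)\succ0$, the quantity $Z(y)-Z(x^*)$ lies between two positive multiples of $\|y-x^*\|^2$ near $x^*$. As $Z$ is convex and $\mathcal X$ is bounded, a lower bound $a\|y-x^*\|^2$ with $a>0$ holds on all of $\mathcal X$.

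Take $y=x^{\rm DRO}(\rho)$ and $x=x^{\rm FVA}(\rho)=x^*+O(\sqrt\rho)$, which is feasible for small $\rho$. The last three terms of (5) sum to at most

$$\big[Z(x)-Z(x^*)+C\sqrt\rho\,\|x-x^*\|\big]+\big[C\sqrt\rho\,\|y-x^*\|-a\|y-x^*\|^2\big].$$

The first bracket is $O(\rho)$, and the second is at most $C^2\rho/(4a)$. The lower bound in the theorem holds by the definition of $x^{\rm DRO}(\rho)$. ∎

### B.2 The Worst-Case Weights

From now on, $\|\cdot\|_p$ denotes the $L^p(P_n)$ norm.

**Lemma 1.** *Let $\mathbb E_n[z]=0$, $\mathbb E_n[z^2]=1$ and $\rho>0$. Suppose that*

$$\theta:=4M_\phi\varepsilon\|z\|_3^3/\kappa^2\le1/3\qquad\text{and}\qquad2\varepsilon\|z\|_\infty/\kappa\le r.$$

*Then the maximum of $\mathbb E_n[wz]$ subject to $\mathbb E_n[w]=1$ and $\mathbb E_n[\phi(w)]\le\rho$ is attained at some $w\ge m_\phi$ with $\|w-1-\varepsilon z\|_{3/2}\le3\theta\varepsilon$.*

*Proof.* On the square $|b-1|\le\theta$, $|\eta|\le\theta$, define

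$$t=\frac\varepsilon\kappa\,b(z-\eta),\qquad w=1+\psi'(t),\qquad G(b,\eta)=\frac{\rho+\mathbb E_n[\psi(t)]}{b}.$$

For $p\in\{3,\infty\}$ we have $\|z\|_p\ge1$, so $\|t\|_p<2\varepsilon\|z\|_p/\kappa$. In particular $|t|<r$, and $w=\phi^{*\prime}(t)\ge m_\phi$. By (1), $\phi(w)=t\psi'(t)-\psi(t)$, and therefore

$$\partial_\eta G=\frac\varepsilon\kappa\,(1-\mathbb E_n[w]),\qquad\partial_bG=\frac{\mathbb E_n[\phi(w)]-\rho}{b^2}.$$

Integrating $|\psi''(t)-\kappa|\le M_\phi|t|$ gives $|\psi'(t)-\kappa t|\le M_\phi t^2/2$ and $|t\psi'(t)-\psi(t)-\kappa t^2/2|\le M_\phi|t|^3/3$. Using the bound on $\|t\|_3$, we obtain

$$\|w-1-\varepsilon b(z-\eta)\|_{3/2}\le\tfrac12\theta\varepsilon,\qquad\big|\mathbb E_n[\phi(w)]-\rho b^2(1+\eta^2)\big|\le\tfrac43\theta\rho.\tag{6}$$

It follows that $G$ has a positive outward derivative on every side of the square:

- If $|\eta|=\theta$, then $\varepsilon b|\eta|\ge\frac23\theta\varepsilon$, so $\partial_\eta G$ has the sign of $\eta$.
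- If $b=1+\theta$, then $b^2(1+\eta^2)>1+2\theta$, so $\partial_bG>0$.
- If $b=1-\theta$, then $b^2(1+\eta^2)<1-2\theta+2\theta^2\le1-\frac43\theta$, so $\partial_bG<0$.

Hence $G$ attains its minimum at an interior point, where $\mathbb E_n[w]=1$ and $\mathbb E_n[\phi(w)]=\rho$. This $w$ is optimal, since for any feasible $\tilde w$, (1) gives

$$\tfrac{\varepsilon b}\kappa\,\mathbb E_n[\tilde wz]=\mathbb E_n[t(\tilde w-1)]\le\rho+\mathbb E_n[\psi(t)],$$

with equality at $\tilde w=w$. Finally, (6) gives $\|w-1-\varepsilon z\|_{3/2}\le\frac12\theta\varepsilon+\varepsilon|b-1|+\varepsilon b|\eta|\le3\theta\varepsilon$. ∎

### B.3 Proof of Theorem 2

Let $K$ be twice the largest of the $L^3(P)$, $L^3(P)$, $L^{3/2}(P)$ and $L^1(P)$ norms of $L_0,L_1,L_2,L_3$, respectively. Set

$$s=\tfrac13\sqrt{\mathrm{Var}_P(\ell_{x^*})},\qquad R=\min\Big\{\frac{R_0}2,\frac{\sigma^*}{8K},\frac s{2K}\Big\}.$$

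We prove the theorem with

$$\mu_1=12K,\qquad\tilde\mu=32K^3\Big(\frac1{(\sigma^*)^2}+\frac4{\sigma^*s}+\frac{48K}{s^3}\Big),\qquad\sqrt{2\kappa c}=\min\Big\{\frac{\kappa^2s^3}{96K^4},\frac{\kappa R}{9K},\frac{\kappa^2sr}{4K\Lambda}\Big\}.$$

Since $m_\phi\le1$, $\sigma^*\le K$ and $\kappa\le M_\phi$, every $\rho\le\rho_m$ satisfies

$$\bar\theta:=\frac{32M_\phi K^3\varepsilon}{\kappa^2s^3}\le\frac13,\qquad\frac{8K\varepsilon}{m_\phi\sigma^*}<R,\qquad\frac{4\Lambda\varepsilon}{\kappa s}\le r.\tag{7}$$

When $r=\infty$, the entries involving $\Lambda$ are omitted.

**Step 1: The good event.** Write $\mathrm{sd}_n$ for the standard deviation under $P_n$. Consider the event on which $\|L_0\|_3$, $\|L_1\|_3$, $\|L_2\|_{3/2}$ and $\|L_3\|_1$ are all at most $K$, and

$$\nabla^2Z_n(x^*)\succeq\tfrac34\sigma^*I,\qquad\mathrm{sd}_n(\ell_{x^*})\ge2s,\qquad\|\nabla Z_n(x^*)\|<\sigma^*R/4.$$

Since $\mathbb E_P[\nabla\ell_{x^*}]=0$, this event holds whenever finitely many sample means are within a fixed tolerance of their expectations. By the law of large numbers, its probability is at least $1-\delta$ for $n\ge n_0(\delta)$. If the envelopes are bounded, Hoeffding's inequality gives $n_0(\delta)=O(\log(2/\delta))$. The rest of the proof is deterministic on this event.

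On $B(x^*,2R)$, both $\nabla^2Z_n(x)$ and $\mathrm{sd}_n(\ell_x)$ are $K$-Lipschitz in $x$. Throughout this ball we therefore have

$$\nabla^2Z_n(x)\succeq\tfrac12\sigma^*I,\qquad\mathrm{sd}_n(\ell_x)\ge s,\qquad\|z_x\|_3\le2K/s.\tag{8}$$

If $\|x-x^*\|=R$, then $Z_n(x)-Z_n(x^*)\ge-R\|\nabla Z_n(x^*)\|+\sigma^*R^2/4>0$. By convexity, $\|\hat x-x^*\|<R$. Thus $\nabla Z_n(\hat x)=0$, and (8) holds on $B:=B(\hat x,R)$.

**Step 2: Freezing the adversary.** Fix $x\in B$ and put $y=\hat x^{\rm DRO}(\rho)$. By (7) and (8), Lemma 1 applies to $z_x$ with $\theta\le\bar\theta$. The resulting weights $w_x$ are worst-case for $\ell_x$, which is an increasing affine function of $z_x$. Define

$$F(v)=\mathbb E_n[w_x\ell_v],\qquad g(x)=\nabla F(x)=\mathbb E_n[w_x\nabla\ell_x].$$

The function $F$ is convex and $F(y)\le F(x)$ by (4), so $F\le F(x)$ on the segment $[x,y]$. Since $w_x\ge m_\phi$ and $\nabla^2\ell\succeq0$, we also have $\nabla^2F\succeq\frac12m_\phi\sigma^*I$ on $B$. For $v\in[x,y]\cap B$, Taylor's formula gives $0\ge-\|g(x)\|\,\|v-x\|+\frac14m_\phi\sigma^*\|v-x\|^2$, that is,

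$$\|v-x\|\le\frac{4\|g(x)\|}{m_\phi\sigma^*}.\tag{9}$$

**Step 3: The gradient at the empirical optimizer.** By Lemma 1, $\|w_{\hat x}-1\|_{3/2}\le2\varepsilon$. Since $\nabla Z_n(\hat x)=0$, Hölder's inequality gives

$$\|g(\hat x)\|=\|\mathbb E_n[(w_{\hat x}-1)\nabla\ell_{\hat x}]\|\le2K\varepsilon.$$

By (7) and (9), the segment $[\hat x,y]$ does not reach the boundary of $B$. Hence $y\in B$ and $\|y-\hat x\|\le8K\varepsilon/(m_\phi\sigma^*)$. As $\sqrt\kappa\le\tilde M$, this proves the first bound in (3).

**Step 4: The gradient at the FVA solution.** Let $x=\hat x+h$. By (2), (7) and (8), $\|h\|\le2K\varepsilon/\sigma^*<R$, so $x\in B$. The definition of $h$ gives the identity

$$\begin{aligned}g(x)={}&\big(\nabla Z_n(x)-Hh\big)+\mathbb E_n[(w_x-1-\varepsilon z_x)\nabla\ell_x]\\&+\varepsilon\,\mathbb E_n[(z_x-z_{\hat x})\nabla\ell_x]+\varepsilon\,\mathbb E_n[z_{\hat x}(\nabla\ell_x-\nabla\ell_{\hat x})].\end{aligned}$$

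We bound the norms of the four terms in turn.

- The first is at most $K\|h\|^2/2$, by Taylor's formula.
- The second is at most $3\bar\theta\varepsilon K$, by Lemma 1 and Hölder's inequality.
- The third is at most $2\varepsilon K^2\|h\|/s$. Indeed, apply $\big\|u/\|u\|_2-v/\|v\|_2\big\|_2\le2\|u-v\|_2/\|u\|_2$ to the centered losses to get $\|z_x-z_{\hat x}\|_2\le2K\|h\|/s$.
- The fourth is at most $\varepsilon\|z_{\hat x}\|_3\|L_2\|_{3/2}\|h\|\le2\varepsilon K^2\|h\|/s$.

Summing these bounds and using $\varepsilon^2=2\kappa\rho$,

$$\|g(x)\|\le2K^3\varepsilon^2\Big(\frac1{(\sigma^*)^2}+\frac4{\sigma^*s}+\frac{48M_\phi K}{\kappa^2s^3}\Big)\le\frac{\rho\tilde M\tilde\mu}8.$$

Since $y\in B$, we may take $v=y$ in (9). This proves the second bound in (3). ∎
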